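\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\q}{\mathbf{q}}
\newcommand{\e}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\Large\bf Optimal reinsurance and dividends with transaction costs under thinning structure: any number of classes and the Cram\'er--Lundberg model}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\sl Abstract:}
We study an insurer with thinning-dependent classes of business that buys non-cheap reinsurance and pays dividends subject to a fixed cost and a tax. Chen, Yuen and Wang (2020) maximized the expected discounted dividends for two classes, after replacing the surplus by a diffusion. We treat any number of classes and all claim distributions with finite variance, in the diffusion model and in the Cram\'er--Lundberg model. For the diffusion, the optimal excess-of-loss retentions solve one system of equations and the value function is obtained by quadrature. For the Cram\'er--Lundberg model under the usual large-portfolio scaling, we prove that a feedback treaty combined with a two-barrier dividend rule is exactly optimal for every sufficiently large portfolio. No density, log-convexity or exponential moment is required. We also bound the error of the diffusion approximation from both sides, and the bounds give its exact leading term for exponential and Pareto claims. An example with three classes shows that an optimal retention can fall to zero as the surplus grows.

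\section{Introduction}

An insurer that pays out its surplus rewards its shareholders but moves closer to ruin. Reinsurance reduces this danger at the price of a lower income. When each payment carries a fixed cost, dividends are paid in lump sums, and the natural candidate is a two-barrier rule: whenever the surplus reaches a level $b$, it is reduced to a level $a$. For diffusion models, such rules were studied by Jeanblanc-Picqu\'e and Shiryaev (1995), and together with reinsurance by Cadenillas et al.\ (2006), Bai et al.\ (2010), Chen and Yuen (2016) and, under regime switching, Wang et al.\ (2026). For models with jumps, the known optimality results restrict the claim distribution. Without reinsurance, Loeffen (2009) assumed a log-convex L\'evy density, Bai and Guo (2010) assumed exponential claims, and Hunting and Paulsen (2013) considered a class of light-tailed jumps. With proportional reinsurance, Wei et al.\ (2010) characterized the value function by quasi-variational inequalities (QVI).

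Dependence between classes of business can be described by the thinning structure of Wang and Yuen (2005), which contains the common shock model. Excess-of-loss treaties for dependent risks were studied by Cai and Wei (2012) and Bai et al.\ (2013). For the Cram\'er--Lundberg thinning model without transaction costs, Masoumifard and Zokaei (2020) extended the viscosity approach of Azcue and Muler (2005) and obtained optimal band strategies. The work closest to ours is Chen et al.\ (2020). Their Theorem 6.1 states that excess-of-loss reinsurance and a two-barrier rule are optimal in the diffusion approximation, for two classes whose claim distributions satisfy $0=F_l(0)<F_l(z)<1$ for all $z>0$.

The link between the two kinds of model has been studied through a scaling in which claims have size of order $\e$ and arrive at a rate of order $\e^{-2}$. B\"auerle (2004) proved convergence of the value functions for proportional reinsurance and bounded dividend rates. Cohen and Young (2020) obtained the rate $O(\e)$ without reinsurance or costs, under exponential moment conditions, and left heavier tails open. Liang et al.\ (2020) and Azcue et al.\ (2022) studied rates for ruin and drawdown probabilities. Convergence of values does not determine the form of the optimal strategy. In the Erlang example of Cohen and Young (2020), the optimal strategy fails to be a barrier strategy at every scale they compute.

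In this paper we address both simplifications made by Chen et al.\ (2020), assuming only that claims have finite variance. Our results go beyond the works above in three ways. Firstly, we solve the diffusion problem for any number of classes, with no division into cases. Secondly, we prove that a two-barrier rule is exactly optimal in the Cram\'er--Lundberg model for all $\e$ below a threshold that depends on the model, and that its barriers converge to those of the diffusion. These two results form Theorem \ref{t:main}. To our knowledge, the second is new even for one class. It rests on a sufficient condition, valid at every scale, which is proved by modifying treaties on large claims only (Theorem \ref{t:crit}). Thirdly, Theorem \ref{t:rate} estimates the error of the diffusion value and the loss from using the diffusion strategy. Both are of exact order $\e\log(1/\e)$ for exponential claims, and $\e^{(\nu-2)/(\nu-1)}$ for Pareto claims of index $\nu>2$.

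Section 2 sets up the models, and Section 3 solves a static reinsurance problem. Section 4 gives the QVI and the verification theorem. We solve the QVI in Section 5 and state the main theorems in Section 6. Section 7 contains examples.

\section{The Model}

We work on a filtered probability space satisfying the usual conditions. Events come from $m$ independent Poisson sources with rates $\lambda_1,\dots,\lambda_m$. An event from source $i$ causes a claim in class $l\in\{1,\dots,n\}$ with probability $p_{il}$, independently across classes. Here $n\ge1$ is arbitrary. Thus events arrive at rate $\lambda=\sum_i\lambda_i$ and carry i.i.d.\ marks $(I,Z)$, where $I_l\in\{0,1\}$ indicates whether class $l$ is hit and $Z_l\ge0$ is the claim size, with distribution $F_l$ and mean $\mu_l$. The vector $I$ and the variables $Z_1,\dots,Z_n$ are mutually independent. Put $c_{lj}=\lambda E[I_lI_j]$ and $c_l=c_{ll}$, so that
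\[
c_l=\sum_i\lambda_ip_{il},\qquad c_{lj}=\sum_i\lambda_ip_{il}p_{ij}\quad(l\ne j).
\]
Premiums follow the expected value principle, with loadings $\eta_l$ for the insurer and $\theta_l$ for the reinsurer. Our standing assumptions are
\begin{equation}\label{ass}
c_l>0,\quad \mu_l>0,\quad EZ_l^2<\infty,\quad \theta_l\ge\eta_l>0,\quad
\kappa:=\sum_lc_l(\theta_l-\eta_l)\mu_l>0 .
\end{equation}

A \emph{treaty} is a vector $\q=(q_1,\dots,q_n)$ of Borel functions with $0\le q_l(z)\le z$. The loss caused by one event is $S=\sum_lI_lZ_l$, of which the insurer retains $Y^\q=\sum_lI_lq_l(Z_l)$. Let
\[
d(\q)=\sum_lc_l\theta_lEq_l(Z_l)-\kappa,\qquad \sigma^2(\q)=\lambda E(Y^\q)^2 .
\]
Both are largest when no reinsurance is bought. We denote these maxima by $\bar d=\sum_lc_l\eta_l\mu_l$ and $\bar\sigma^2=\lambda ES^2$. With $\bar\theta=\max_l\theta_l$, we have
\begin{equation}\label{dsig}
0\le d(\q)+\kappa\le\bar\theta\lambda EY^\q\le\bar\theta\sqrt\lambda\,\sigma(\q).
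\end{equation}

For $0<\e\le1$, \emph{model $\e$} is the Cram\'er--Lundberg model with event rate $\Lambda=\lambda/\e^2$, claims $\e Z_l$, and loadings $\e\eta_l$ and $\e\theta_l$. Model $1$ is the unscaled one. The premium rate net of reinsurance is
\[
p(\q)=d(\q)+\lambda EY^\q/\e .
\]
For every $\e$, the surplus under a fixed treaty has drift $d(\q)$ and variance rate $\sigma^2(\q)$. \emph{Model $0$} is the diffusion with these coefficients, which for $n=2$ is the model solved by Chen et al.\ (2020).

A strategy $\alpha$ consists of treaties $\q_t$, payment times $\tau_j$ and amounts $\xi_j$. The surplus is
\begin{align*}
X_t&=x+\int_0^tp(\q_s)\,ds-\e\sum_{T_i\le t}\sum_lI_l^{(i)}q_{l,T_i}(Z_l^{(i)})-\sum_{\tau_j<t}\xi_j &&(\e>0),\\
X_t&=x+\int_0^td(\q_s)\,ds+\int_0^t\sigma(\q_s)\,dB_s-\sum_{\tau_j<t}\xi_j &&(\e=0),
\end{align*}
where $(T_i,I^{(i)},Z^{(i)})$ are the marked events and $(B_t)$ is a Brownian motion. Ruin occurs at $\tau=\inf\{t\ge0:X_t<0\}$.

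\begin{definition}
A strategy is \emph{admissible} if
\begin{itemize}
\item[(i)] each $q_{l,t}(z)$ is measurable for the product of the predictable $\sigma$-field and the Borel $\sigma$-field in $z$;
\item[(ii)] the $\tau_j\in[0,\infty]$ are stopping times that increase to $\infty$, strictly while they are finite;
\item[(iii)] $\xi_j$ is $\mathcal F_{\tau_j}$-measurable and $0<\xi_j\le X_{\tau_j}$ on $\{\tau_j<\infty\}$.
\end{itemize}
\end{definition}

Given a discount rate $\delta>0$, a fixed cost $K>0$ and a tax rate $1-k\in[0,1)$, the return and the value function in model $\e$ are
\[
J_\e(x;\alpha)=E_x\sum_{\tau_j\le\tau}e^{-\delta\tau_j}(k\xi_j-K),\qquad
V_\e(x)=\sup_{\alpha\text{ admissible}}J_\e(x;\alpha).
\]
The coefficients are bounded, so $E_x\sum_je^{-\delta\tau_j}\xi_j<\infty$ and the return is well defined. A payment that empties the reserve is counted, even if ruin follows at once.

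\section{The optimal reinsurance form}

For $\gamma\in\mathbb R$, let
\[
\Phi_\gamma(\q)=d(\q)-\frac\gamma2\sigma^2(\q),\qquad h(\gamma)=\sup_\q\Phi_\gamma(\q).
\]
If $\gamma\le0$, the supremum is attained by buying no reinsurance, and we denote this treaty by $\q^\gamma$. For $\gamma>0$ the maximizer is of excess-of-loss type, as in the two-class results of Bai et al.\ (2013) and Chen et al.\ (2020). The following lemma identifies it. Write $g_l(u)=E(Z_l\wedge u)$.

\begin{lemma}\label{l:static}
For $\gamma>0$, the system
\begin{equation}\label{sys}
u_l=\Big(\frac{\theta_l}{\gamma}-\sum_{j\ne l}\frac{c_{lj}}{c_l}\,g_j(u_j)\Big)^+,\qquad l=1,\dots,n,
\end{equation}
has a solution. For any solution, the treaty $q_l^\gamma(z)=z\wedge u_l$ maximizes $\Phi_\gamma$. The solution is unique if the matrix $(c_{lj})$ is nonsingular, or if $F_l(z)>0$ for all $l$ and $z>0$.
\end{lemma}

\begin{proof}
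The right side of \eqref{sys} maps $\prod_l[0,\theta_l/\gamma]$ continuously into itself, so Brouwer's theorem gives a solution. Let $t_l$ be the expression in parentheses, and for any treaty $\q$ put $\Delta_l=q_l(Z_l)-Z_l\wedge u_l$. Expanding the square and using independence gives
\[
\Phi_\gamma(\q^\gamma)-\Phi_\gamma(\q)=\frac{\gamma\lambda}2E\Big(\sum_lI_l\Delta_l\Big)^2+\gamma\sum_lc_lE[(Z_l\wedge u_l-t_l)\Delta_l].
\]
Since $Z_l\wedge u_l$ is the point of $[0,Z_l]$ nearest to $t_l$, we have $(Z_l\wedge u_l-t_l)\Delta_l\ge0$. Hence $\q^\gamma$ is a maximizer. Any other maximizer satisfies
\[
0=\lambda E\Big(\sum_lI_l\Delta_l\Big)^2=\sum_lc_l\operatorname{Var}\Delta_l+\sum_{l,j}c_{lj}E\Delta_l\,E\Delta_j .
\]
Both sums are nonnegative, so each $\Delta_l$ is a.s.\ constant. The constants vanish if $(c_{lj})$ is nonsingular. They also vanish under the second condition, because $|\Delta_l|\le Z_l$. The numbers $g_l(u_l)$ are then unique, and they determine the $u_l$ through \eqref{sys}.
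\end{proof}

The solution set of \eqref{sys} is compact and has a closed graph in $\gamma$. We always take its lexicographically smallest element, which is a Borel function of $\gamma$.

\begin{lemma}\label{l:h}
The function $h$ is a convex, strictly decreasing bijection from $\mathbb R$ onto $(-\kappa,\infty)$, with $h(0)=\bar d$. Its inverse $\Gamma$ is locally Lipschitz. Moreover, $\sigma(\q^\gamma)$ is positive and nonincreasing in $\gamma$.
\end{lemma}

\begin{proof}
As a supremum of affine functions, $h$ is convex. It equals $\bar d-\gamma\bar\sigma^2/2$ for $\gamma\le0$. For $\gamma>0$, retaining a small proportion of each claim shows that $h(\gamma)>-\kappa$, while \eqref{dsig} gives $h(\gamma)\le-\kappa+\lambda\bar\theta^2/(2\gamma)$. This proves the first statement. The inverse is convex, hence locally Lipschitz. The last statement holds because $-\sigma^2(\q^\gamma)/2$ is a subgradient of $h$ at $\gamma$.
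\end{proof}

\section{QVI and verification theorem}

Define
\begin{align*}
\cL_0^\q f(x)&=\tfrac12\sigma^2(\q)f''(x)+d(\q)f'(x)-\delta f(x),\\
\cL_\e^\q f(x)&=p(\q)f'(x)+\Lambda E[f(x-\e Y^\q)-f(x)]-\delta f(x)\qquad(\e>0),\\
\mathcal Mf(x)&=\sup\{f(x-\xi)+k\xi-K:0<\xi\le x\},
\end{align*}
with $\sup\emptyset=-\infty$. Derivatives at $0$ are taken from the right. A function given only for $x\ge0$ is extended by zero to $x<0$. The QVI of model $\e$ is
\begin{equation}\label{qvi}
\max\Big\{\sup_\q\cL_\e^\q v(x),\ \mathcal Mv(x)-v(x)\Big\}=0,\qquad x\ge0 .
\end{equation}

\begin{definition}
A \emph{feedback} is a family of treaties $\q(x)$, $x\ge0$, that is jointly Borel in $(x,z)$. It is \emph{regular} in model $\e>0$ if $\inf_xp(\q(x))>0$, and in model $0$ if $\sigma(\q(x))$ is positive and nondecreasing. For $0\le a<b$, the \emph{two-barrier strategy} $(\q(\cdot);a,b)$ uses the treaty $\q(X_{t-})$ and, until ruin, reduces the surplus to $a$ whenever it is at least $b$.
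\end{definition}

For a regular feedback this strategy is well defined. If $\e>0$, the motion between events is found by inverting $\int dx/p(\q(x))$. If $\e=0$, extend the coefficients by constants to $x<0$. A one-dimensional equation with bounded Borel coefficients is pathwise unique when the diffusion coefficient is bounded away from zero and of bounded variation (Nakao, 1972). Weak existence and the Yamada--Watanabe theorem then give a strong solution. In both cases the process restarts from $a$ after each payment, so $\tau_j\to\infty$ and the strategy is admissible.

\begin{lemma}\label{l:ret}
Let $\alpha=(\q(\cdot);a,b)$ with a regular feedback. Let $f$ be $C^1$ on $[0,b]$ ($C^2$ if $\e=0$), and Borel with at most quadratic growth on $(-\infty,0)$. If $f(b)-f(a)=k(b-a)-K$, then for $0\le x\le b$,
\begin{equation}\label{ret}
J_\e(x;\alpha)=f(x)+E_x\int_0^\tau e^{-\delta t}\cL_\e^{\q(X_t)}f(X_t)\,dt-E_x[e^{-\delta\tau}f(X_{\tau+});\tau<\infty].
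\end{equation}
For $x>b$, we have $J_\e(x;\alpha)=J_\e(b;\alpha)+k(x-b)$.
\end{lemma}

\begin{proof}
It\^o's formula gives, for $T<\infty$,
\begin{multline}\label{ito}
E_x[e^{-\delta(T\wedge\tau)}f(X_{(T\wedge\tau)+})]=f(x)+E_x\int_0^{T\wedge\tau}e^{-\delta t}\cL_\e^{\q_t}f(X_t)\,dt\\
-E_x\sum_{\tau_j\le T\wedge\tau}e^{-\delta\tau_j}[f(X_{\tau_j})-f(X_{\tau_j}-\xi_j)] .
\end{multline}
Before ruin the surplus stays in $[0,b]$, and each bracket in the sum equals $k\xi_j-K$. Since $ES^2<\infty$, we may let $T\to\infty$. The last statement follows from the payment at time $0$.
\end{proof}

For a continuous, strictly increasing $w$ on $[0,\infty)$, put
\begin{equation}\label{cand}
Q(w;a,b)=\frac{k(b-a)-K}{w(b)-w(a)},\qquad
v(x;w,a,b)=Q(w;a,b)\,w(x\wedge b)+k(x-b)^+ .
\end{equation}
Choosing the barriers by optimizing this ratio is the approach of Loeffen (2009).

\begin{theorem}[Verification theorem]\label{t:ver}
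Let $w\ge0$ be $C^1$ on $[0,\infty)$ with $w'>0$. If $\e=0$, let $w$ also be $C^2$ with $w(0)=0$. Suppose that a regular feedback satisfies
\begin{equation}\label{hjb}
\sup_\q\cL_\e^\q w(x)=\cL_\e^{\q(x)}w(x)=0,\qquad x\ge0 .
\end{equation}
\begin{itemize}
\item[(i)] For all $0\le a<b$, the return of $(\q(\cdot);a,b)$ is $v=v(\cdot;w,a,b)$.
\item[(ii)] Suppose that $Q(w;a,b)\ge Q(w;y,x)$ for all $0\le y<x\le b$, that $v'(b-)=k$, and that $\cL_\e^\q v(x)\le0$ for all $x>b$ and all $\q$. Then $v$ solves \eqref{qvi}, $V_\e=v$, and $(\q(\cdot);a,b)$ is optimal.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) is Lemma \ref{l:ret} with $f=Q(w;a,b)w$.

In (ii), the condition $v'(b-)=k$ shows that $v$ is nonnegative and $C^1$ on $[0,\infty)$. If $\e=0$, we read $v''(b)$ as the left derivative. The condition on $Q$ gives $v(x)-v(y)\ge k(x-y)-K$ for $0\le y<x\le b$. This extends to all $0\le y<x$, because $v'=k$ beyond $b$, and equality holds for $y=a$ and $x\ge b$. Together with \eqref{hjb}, this proves \eqref{qvi}. Formula \eqref{ito} holds for $f=v$ and every admissible strategy, since $v'$ is bounded, and Lipschitz if $\e=0$. By \eqref{qvi} and $v\ge0$, it yields
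\[
E_x\sum_{\tau_j\le T\wedge\tau}e^{-\delta\tau_j}(k\xi_j-K)\le v(x).
\]
Let $T\to\infty$ and use (i).
\end{proof}

\section{Solution to QVI}

\subsection{The case of $\e=0$}

If $w'>0$, equation \eqref{hjb} reads $h(-w''/w')=\delta w/w'$. Thus $\rho=\delta w/w'$ should satisfy $\rho'=\delta+\rho\Gamma(\rho)$. Asmussen et al.\ (2000) and Chen et al.\ (2020) derived equations of this kind for a retention level. We use $\rho$ because retention levels need not be monotone when $n\ge3$; see Example \ref{ex1}.

Since $\Gamma\ge0$ on $[0,\bar d]$, we can define $x_0$ and $\rho:[0,x_0]\to[0,\bar d]$ by
\begin{equation}\label{rho}
x_0=\int_0^{\bar d}\frac{dr}{\delta+r\Gamma(r)},\qquad x=\int_0^{\rho(x)}\frac{dr}{\delta+r\Gamma(r)} .
\end{equation}
Let $r_-<0<r_+$ be the roots of $\frac12\bar\sigma^2r^2+\bar dr-\delta=0$, and set
\begin{equation}\label{W0}
W_0(x)=\begin{cases}
\displaystyle\int_0^x\exp\Big(-\int_0^y\Gamma(\rho(z))\,dz\Big)dy,&0\le x\le x_0,\\[3mm]
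\displaystyle W_0'(x_0-)\,\frac{r_+^2e^{r_-(x-x_0)}-r_-^2e^{r_+(x-x_0)}}{r_+r_-(r_+-r_-)},&x>x_0 .
\end{cases}
\end{equation}
Write $\gamma(x)=-W_0''(x)/W_0'(x)$, $\gamma_0=\Gamma(0)>0$ and $\q_0(x)=\q^{\gamma(x)}$.

\begin{lemma}\label{l:W0}
The function $W_0$ is $C^2$, and $W_0''$ is locally Lipschitz. The derivative $W_0'$ is positive, decreases strictly on $[0,x_0]$, and increases strictly to $\infty$ on $[x_0,\infty)$. The ratio $W_0/W_0'$ is increasing. The pair $(W_0,\q_0)$ solves \eqref{hjb} for $\e=0$, and $\q_0$ is regular in every model.
\end{lemma}

\begin{proof}
On $[0,x_0]$, the function $\gamma=\Gamma\circ\rho$ is Lipschitz and decreases strictly from $\gamma_0$ to $0$. Also
\[
(\rho W_0'-\delta W_0)'=(\rho'-\rho\gamma-\delta)W_0'=0,
\]
so $\delta W_0=\rho W_0'=h(\gamma)W_0'$, which is \eqref{hjb}. At $x_0$, both branches of \eqref{W0} have the same first derivative, second derivative $0$, and value $\bar dW_0'(x_0)/\delta$.

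For $x>x_0$, differentiation gives $W_0''>0$ and $\frac12\bar\sigma^2W_0''+\bar dW_0'=\delta W_0$. This is \eqref{hjb}, because $\gamma(x)<0$. On this range $W_0=A_+e^{r_+x}-A_-e^{r_-x}$ with $A_\pm>0$. Hence $W_0'\to\infty$ and
\[
(W_0')^2-W_0W_0''=A_+A_-(r_+-r_-)^2e^{(r_++r_-)x}>0 .
\]
As $W_0/W_0'=\rho/\delta$ on $[0,x_0]$, the ratio is increasing everywhere.

Regularity in model $0$ follows from Lemma \ref{l:h}. Finally, $d(\q_0(x))\ge\rho(x\wedge x_0)\ge0$, so \eqref{dsig} gives $p(\q_0(x))\ge\kappa/(\e\bar\theta)$ for $\e>0$.
\end{proof}

We fix the barriers as in Cadenillas et al.\ (2006) and Chen and Yuen (2016). The integral $\int_0^\infty(k-cW_0'(y))^+dy$ is continuous in $c>0$, and it decreases from $\infty$ to $0$, strictly while it is positive. Define $c^*$ and $0\le a_0<x_0<b_0$ by
\begin{equation}\label{bar0}
\int_0^\infty(k-c^*W_0'(y))^+dy=K,\qquad (a_0,b_0)=\{y>0:c^*W_0'(y)<k\}.
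\end{equation}

\begin{theorem}\label{t:diff}
The pair $(a_0,b_0)$ is the unique maximizer of $Q(W_0;\cdot,\cdot)$, and the maximum is $c^*$. The function $v=v(\cdot;W_0,a_0,b_0)$ satisfies the conditions of Theorem \ref{t:ver}(ii).
\end{theorem}

\begin{proof}
We have $\int_a^b(k-c^*W_0')\,dy\le K$, with equality only for $(a,b)=(a_0,b_0)$. This is the first statement. Next, $v'(b_0-)=k$ by \eqref{bar0}. For $x>b_0$,
\[
\cL_0^\q v(x)\le k\bar d-\delta v(b_0)=-\tfrac12\bar\sigma^2c^*W_0''(b_0)<0 .\qedhere
\]
\end{proof}

\subsection{The case of $\e>0$}

Put $L=b_0+1$. We first solve \eqref{hjb}. As in Schmidli (2001) and Hipp and Vogt (2003), we isolate the derivative and iterate.

\begin{lemma}\label{l:We}
For $0<\e\le1$, there are a positive $W_\e\in C^1[0,\infty)$ and a regular feedback $\q_\e$ that solve \eqref{hjb}, with $W_\e'>0$ and $W_\e(L)=W_0(L)$.
\end{lemma}

\begin{proof}
Let $f$ be positive, continuous and nondecreasing on $[0,\infty)$. Its extension by zero is upper semicontinuous on $\mathbb R$. Set
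\[
N(x,\q)=(\delta+\Lambda)f(x)-\Lambda Ef(x-\e Y^\q),\qquad
\mathcal Gf(x)=\inf_{p(\q)>0}\frac{N(x,\q)}{p(\q)} .
\]
Let $\bar p=\max_\q p(\q)$ and $p_*=\delta\bar p/(\delta+\Lambda)$. Since $\delta f\le N\le(\delta+\Lambda)f$, we have $\mathcal Gf>0$, and a treaty with $0<p(\q)<p_*$ has a larger ratio than no reinsurance. Hence, for two such functions $f$ and $\tilde f$,
\begin{equation}\label{lip}
|\mathcal Gf(x)-\mathcal G\tilde f(x)|\le\frac{\delta+2\Lambda}{p_*}\max_{[0,x]}|f-\tilde f| .
\end{equation}

We claim that treaties with nondecreasing components suffice. Fix $x$ and a treaty with $p>0$ and ratio $\varrho$, so that $\Psi=\varrho p-N(x,\cdot)$ vanishes at this treaty. With the other components fixed, independence gives $\Psi=E\chi(q_l(Z_l))$ for an upper semicontinuous function $\chi$. Replace $q_l(z)$ by the largest maximizer of $\chi$ on $[0,z]$. This is nondecreasing in $z$ and does not lower $\Psi$. After doing so for $l=1,\dots,n$, we have $\Psi\ge0$. The new treaty therefore has $p>0$ and ratio at most $\varrho$, which proves the claim.

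By Helly's theorem and dominated convergence, the set $\mathcal K$ of nondecreasing treaties with $p\ge p_*$ is compact in $\prod_lL^1(F_l)$. By Fatou's lemma, $N/p$ is lower semicontinuous on $[0,\infty)\times\mathcal K$. For a lower semicontinuous function on the product of a metric space and a compact metric space, the minimum over the second variable is lower semicontinuous and is attained by a Borel selector (Bertsekas and Shreve, 1978, Proposition 7.33). So $\mathcal Gf$ is lower semicontinuous, and a jointly Borel version of the selector is a regular feedback.

To see that $\mathcal Gf$ is also upper semicontinuous, let $x_j\to x$ and $p(\q)>0$. Put $\beta_j=\min(1,x_j/x)$, or $\beta_j=1$ if $x=0$. Then $x_j-\e\beta_jY^\q\ge0$ whenever $x-\e Y^\q\ge0$. Hence $N(x_j,\beta_j\q)\to N(x,\q)$ and $p(\beta_j\q)\to p(\q)$, as required.

Thus the iteration $f_0=1$, $f_{j+1}(x)=1+\int_0^x\mathcal Gf_j(y)\,dy$ stays in our class of functions. By \eqref{lip}, it converges locally uniformly to a $C^1$ solution of $f'=\mathcal Gf$. Since $\cL_\e^\q f=p(\q)f'-N$ is negative when $p(\q)\le0$, this solution satisfies \eqref{hjb}. Take $W_\e=W_0(L)f/f(L)$.
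\end{proof}

The difficulty is now the inequality $\cL_\e^\q v\le0$ above the upper barrier. The operator is nonlocal, and we have no convexity property of $W_\e'$. The next theorem shows that it is enough to control $W_\e'$ on one interval, provided that the interval is long compared with most claims.

\begin{theorem}\label{t:crit}
Let $0<\e\le1$. Suppose that $(a,b)$ maximizes $Q(W_\e;\cdot,\cdot)$ among pairs in $[0,L']$, for some $L'>b$, with maximum $c>0$. Suppose also that, for some $r>0$,
\begin{equation}\label{tail}
\e^{-2}\sum_lc_l(1+\e\theta_l)P(\e Z_l>r)<\delta,
\end{equation}
and that $cW_\e'<k$ on an interval $[x_1,x_2]\subset[0,b]$ of length $nr$. Then $v(\cdot;W_\e,a,b)$ satisfies the conditions of Theorem \ref{t:ver}(ii).
\end{theorem}

\begin{proof}
Let $U=cW_\e$. The function $y\mapsto k(y-a)-K-U(y)+U(a)$ has an interior maximum at $b$, so $U'(b)=k$. Let $\hat b\in(x_2,b]$ be the first point after $x_2$ at which $U'=k$, and put
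\[
v(x)=U(x\wedge\hat b)+k(x-\hat b)^+ .
\]
Then $v$ is nondecreasing on $\mathbb R$, and $v'\le k$ on $[x_1,\infty)$. It suffices to prove that $\cL_\e^\q v<0$ beyond $\hat b$ and that $\hat b=b$.

\emph{Step 1.} Fix $x=\hat b+t$ with $t>0$, and a treaty $\q$. Define a treaty that cedes more of each large retained claim:
\[
\tilde q_l(z)=\begin{cases}q_l(z),&\e q_l(z)\le r,\\ (q_l(z)-t/\e)^+,&\e q_l(z)>r .\end{cases}
\]
Write $Y=Y^\q$ and $\tilde Y=Y^{\tilde\q}$. We claim that
\begin{equation}\label{shift}
v(x-\e Y)\le v(\hat b-\e\tilde Y)+kt .
\end{equation}
If $\e(Y-\tilde Y)\ge t$, then $x-\e Y\le\hat b-\e\tilde Y$, and \eqref{shift} follows from monotonicity. Otherwise no claim of the event has been reduced by the full amount $t$. Each retained claim above $r$ has then been reduced to zero, so $\e\tilde Y\le nr$ and $\hat b-\e\tilde Y\ge x_1$. Therefore
\[
v(x-\e Y)\le v(x-\e\tilde Y)\le v(\hat b-\e\tilde Y)+kt,
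\]
and the claim is proved.

Since $0\le q_l(z)-\tilde q_l(z)\le(t/\e)1_{\{\e z>r\}}$, condition \eqref{tail} gives $p(\q)-p(\tilde\q)<\delta t$. Hence
\[
\cL_\e^\q v(x)-\cL_\e^{\tilde\q}v(\hat b)
=k[p(\q)-p(\tilde\q)-\delta t]+\Lambda E[v(x-\e Y)-v(\hat b-\e\tilde Y)-kt]<0 .
\]
As $\cL_\e^{\tilde\q}v(\hat b)=\cL_\e^{\tilde\q}U(\hat b)\le0$, we conclude that $\cL_\e^\q v(x)<0$.

\emph{Step 2.} The function $g=U-v$ is $C^1$ and vanishes on $(-\infty,\hat b]$. For $x>\hat b$ and $\q=\q_\e(x)$, Step 1 gives $\cL_\e^\q g(x)>0$. Thus
\[
p(\q)g'(x)>\delta g(x)+\Lambda E[g(x)-g(x-\e Y^\q)]\ge-(\delta+\Lambda)\int_{\hat b}^x(g'(y))^-dy .
\]
Since $p(\q)\ge p_*$, Gronwall's lemma gives $(g')^-=0$. The same display then gives $g'>0$ on $(\hat b,\infty)$. So $U'>k$ there, and $U'(b)=k$ forces $b=\hat b$.
\end{proof}

To check these hypotheses for small $\e$, we compare $W_\e$ with $W_0$. Define
\begin{gather*}
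\omega=\omega(\e)=E[S^2\min(1,\e S)],\qquad \pi(M)=\sum_lc_lE(Z_l-M)^+,\\
M(t)=\min\{M\ge0:\pi(M)\le\kappa t\}\qquad(t>0),
\end{gather*}
and, for $0<\zeta<1$,
\begin{equation}\label{spm}
s^-=(1-\zeta)\,\e M((1+\zeta)\e),\qquad s^+=(1+\zeta)\,\e M((1-\zeta)\e).
\end{equation}
Finite variance implies that $\omega\to0$ as $\e\to0$, and that $M\pi(M)\to0$ as $M\to\infty$. Hence $s^\pm\to0$. From now on, $C$ denotes constants that may depend on the model and on $\zeta$, but not on $\e$, the surplus or the treaty.

The next lemma uses sub- and supersolutions, in the manner of Cohen and Young (2020). The shifts $s^\pm$ arise because an insurer close to ruin gains by keeping very large claims, which it would not have to pay in full. A static form of this effect appears in Gajek and Zagrodny (2004).

\begin{lemma}\label{l:sand}
Fix $0<\zeta<1$. For all small $\e$, and all $0\le x\le y$ with $K/k\le y\le L$,
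\[
\frac{W_0(x+s^-)}{W_0(y+s^-)}-C\omega\le\frac{W_\e(x)}{W_\e(y)}\le\frac{W_0(x+s^+)}{W_0(y+s^+)}+C\omega .
\]
In particular, $W_\e\to W_0$ uniformly on $[0,L]$.
\end{lemma}

\begin{proof}
\emph{Step 1: preliminaries.} The definition of $\omega$ gives, for each fixed $r>0$,
\begin{equation}\label{om}
\e\le C\omega,\qquad \Lambda E[1+(\e S)^2;\e S>r]\le C_r\,\omega .
\end{equation}
So changing $s^\pm$ by $O(\e)$ does not affect the assertion. For $f\in C^2(-\infty,x]$ with $f''$ bounded, Taylor's formula gives
\begin{equation}\label{tay}
\cL_\e^\q f(x)-\cL_0^\q f(x)=\lambda E\Big[(Y^\q)^2\int_0^1(1-t)\{f''(x-t\e Y^\q)-f''(x)\}\,dt\Big].
\end{equation}
Let $\widetilde W=W_0$ on $[0,\infty)$, and $\widetilde W(x)=x-\gamma_0x^2/2$ for $x<0$. Then $\widetilde W''$ is bounded and Lipschitz on $(-\infty,L+1]$, so
\begin{equation}\label{cons}
|\cL_\e^\q\widetilde W-\cL_0^\q W_0|\le C\omega\quad\text{on }[0,L+1].
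\end{equation}

We shall use the following comparison. Let $f\in C^1[0,L]$ be extended by zero, with $f(y)>0$. Put $w=f(y)W_\e/W_\e(y)$, and let $\beta\ge0$.
\begin{itemize}
\item[(a)] If $\cL_\e^\q f\le\beta$ on $[0,L]$ for all $\q$, then $w\le f+\beta/\delta$ on $[0,y]$.
\item[(b)] If for each $x\in[0,L]$ some $\q$ with $p(\q)\ge0$ satisfies $\cL_\e^\q f(x)\ge-\beta$, then $f\le w+\beta/\delta$ on $[0,y]$.
\end{itemize}
Indeed, let $g=w-f$ in (a) and $g=f-w$ in (b). A positive maximum of $g$ on $[0,y]$ occurs at some $x<y$, where $g'(x)\le0$. So $\cL_\e^\q g(x)\le-\delta g(x)$ whenever $p(\q)\ge0$. On the other hand, $\cL_\e^\q g(x)\ge-\beta$ for $\q=\q_\e(x)$ in (a), and for the given treaty in (b). Hence $g(x)\le\beta/\delta$.

\emph{Step 2: the lower bound.} By \eqref{sys},
\begin{equation}\label{H}
Y^{\q_0(x)}\le H:=\sum_l\theta_l/\gamma(x_0/2)\qquad\text{for }x\le x_0/2 .
\end{equation}
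Let $M=M((1+\zeta)\e)$, $s=(s^--\e H)^+$, and $f(x)=W_0(x+s)$ for $x\ge0$. We verify (b) with $\beta=C\omega$. If $s=0$, then $f\ge\widetilde W$ with equality on $[0,\infty)$, so $\q_0(x)$ works by \eqref{cons}. Suppose now that $s>0$.

For $x\ge\e H$, use $\q_0(x+s)$. If $x+s\le x_0/2$, no single event causes ruin, and \eqref{cons} applies directly. Otherwise $x>x_0/4$ for small $\e$. Replacing $\widetilde W(\cdot+s)$ by $f$ then lowers the operator by at most $\Lambda W_0(s)P(\e S>x_0/4)\le C\omega$.

For $x<\e H$, use $q_l(z)=z1_{\{z>M\}}$. Put $\Lambda_M=\e^{-2}\sum_lc_lP(Z_l>M)$, so that $\Lambda P(Y^\q>0)\le\Lambda_M$. Since $M>0$, we have $\pi(M)=(1+\zeta)\kappa\e$. Thus
\[
p(\q)\ge-\kappa+\e^{-1}\sum_lc_lE[Z_l;Z_l>M]=\zeta\kappa+\e M\Lambda_M,
\]
and consequently
\[
\cL_\e^\q f(x)\ge[\zeta\kappa f'(x)-\delta f(x)]+\Lambda_M[\e Mf'(x)-f(x)] .
\]
On this range $f(x)\le x+s\le(1-\zeta)\e M\to0$, and $f'(x)\to1$ uniformly. So both brackets are nonnegative for small $\e$. Now (b) gives the lower bound.

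\emph{Step 3: a smooth supersolution.} Now let $M=M((1-\zeta)\e)$, and put
\begin{gather*}
M'=M+\sum_l\mu_l,\qquad s=(1+\zeta)\e M',\qquad \kappa'=(1-\zeta/2)\kappa,\qquad A=\frac{\lambda\bar\theta^2}{\zeta\kappa\kappa'},\\
R(x)=\min\{\kappa',\,2\Lambda E(\e S-x)^+\}.
\end{gather*}
Fix $0<r\le x_0/2$ with $W_0'(2r)\ge1-\zeta/4$. On $[0,2r]$ we have $W_0''\le0$ and $W_0'\le1$, so \eqref{dsig} gives
\[
\cL_0^\q W_0\le\bar\theta\sqrt\lambda\,\sigma(\q)-(1-\zeta/4)\kappa\le\kappa'(A\sigma^2(\q)-1).
\]
Recall that $\cL_0^\q W_0\le0$ everywhere and $0\le R\le\kappa'$. Also $R\le C\omega$ on $[r,L]$, by \eqref{om}. Hence, once $s\le r$,
\begin{equation}\label{slack}
\cL_0^\q W_0(x+s)\le R(x)(A\sigma^2(\q)-1)+C\omega,\qquad0\le x\le L .
\end{equation}

Define $\phi$ on $[0,L]$ by $\phi(0)=0$ and $\phi'(x)=2A\int_x^Le^{\gamma_0(z-x)}R(z)\,dz$. Since $R$ is continuous and nonincreasing, $\phi''=-\gamma_0\phi'-2AR$ is continuous, nonpositive and nondecreasing. Extend $\phi$ to $x<0$ as a $C^2$ function with constant second derivative. The identity $h(\gamma_0)=0$ implies $d(\q)\le\gamma_0\sigma^2(\q)/2$. So \eqref{tay} yields, on $[0,L]$,
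\[
\cL_\e^\q\phi\le\cL_0^\q\phi\le\tfrac12\sigma^2(\q)(\phi''+\gamma_0\phi')=-A\sigma^2(\q)R .
\]
By \eqref{cons} and \eqref{slack}, the function $F=\widetilde W(\cdot+s)+\phi$ therefore satisfies
\begin{equation}\label{F}
\cL_\e^\q F\le-R+C\omega\quad\text{on }[0,L].
\end{equation}
The correction $\phi$ is small. We have $|\phi''|\le C$, and $\phi'(0)\to0$ by bounded convergence. Moreover, on $[0,L]$,
\begin{equation}\label{phi}
0\le\phi\le C\int_0^LzR(z)\,dz\le C\Lambda E\min\{(\e S)^3,L(\e S)^2\}\le C\omega .
\end{equation}

\emph{Step 4: the effect of ruin.} Let $f=F1_{[0,\infty)}$. As $\e\to0$, we have $F(0)/s\to1$ and $F'(0)\to1$, while $|F''|\le C$. By Taylor's formula there is a fixed $r'>0$ such that, for small $\e$,
\[
-F(-z)\le(1+\zeta/2)(z-\e M')+Cz^21_{\{z>r'\}},\qquad z>0 .
\]
Write $Y=Y^\q$ and $\Theta=\Lambda E[\e Y-x-\e M';\e Y>x]$. By \eqref{om},
\begin{equation}\label{cut}
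\cL_\e^\q f(x)-\cL_\e^\q F(x)=\Lambda E[-F(x-\e Y);\e Y>x]\le(1+\zeta/2)\Theta+C\omega .
\end{equation}
Clearly $\Theta\le\Lambda E(\e S-x)^+$. For a second bound, let $G_l$ be the event that $l$ is the first index with $\e\sum_{j\le l}I_jq_j(Z_j)>x$. These events partition $\{\e Y>x\}$. On $G_l$ we have $I_l=1$ and $Y-x/\e\le Z_l+\sum_{j>l}Z_j$. The variables $Z_j$ with $j>l$ are independent of $G_l$. Hence
\[
\Theta\le\frac\lambda\e\sum_lE[Z_l-M;G_l]\le\frac\lambda\e\sum_lE[I_l(Z_l-M)^+]=\frac{\pi(M)}\e\le(1-\zeta)\kappa .
\]
The two bounds give $(1+\zeta/2)\Theta\le R(x)$. By \eqref{F} and \eqref{cut}, $\cL_\e^\q f\le C\omega$ on $[0,L]$ for all $\q$. The upper bound follows from (a) and \eqref{phi}. Taking $y=L$ gives the uniform convergence.
\end{proof}

Because the surplus has no upward jumps, uniform convergence implies a one-sided bound on derivatives. This is all that Theorem \ref{t:crit} needs.

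\begin{lemma}\label{l:grad}
For $0<x_1<x_2<L$, we have $\limsup_{\e\to0}\max_{[x_1,x_2]}(W_\e'-W_0')\le0$.
\end{lemma}

\begin{proof}
Fix $0<\beta<1$ and the treaty $q_l(z)=z\wedge1$, for which $Y^\q\le n$ and $\sigma(\q)>0$. Let $D$ bound $W_0$, $W_0'+1$ and $|W_0''|$ on $[0,L]$. Choose $A$ with $A\sigma^2(\q)>(|d(\q)|+\delta)D$. Then choose $0<r<x_1/2$ with $2r(2A+D)\le\beta$. For $x\in[x_1,x_2]$, put
\[
\phi(y)=W_\e(x)-(W_0'(x)+\beta)(x-y)+A(x-y)^2 .
\]
On $[x-2r,x]$ we have $0\le\phi'\le D$ and
\[
W_\e(y)-\phi(y)\ge\tfrac12\beta(x-y)-2\max_{[0,L]}|W_\e-W_0| .
\]
So for small $\e$, uniformly in $x$, we have $W_\e>\phi$ on $[x-2r,x-r]$ and $n\e\le r$.

Suppose that $W_\e-\phi$ has a negative minimum on $[x-2r,x]$. It is attained at some $y\in(x-r,x)$. There $W_\e'(y)=\phi'(y)$, and $y-\e Y^\q$ stays in the interval. Consequently
\[
\cL_\e^\q W_\e(y)\ge d(\q)\phi'(y)+A\sigma^2(\q)-\delta W_\e(y)>0,
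\]
which contradicts \eqref{hjb}. Hence $W_\e\ge\phi$ on $[x-2r,x]$, with equality at $x$. This gives $W_\e'(x)\le\phi'(x)=W_0'(x)+\beta$.
\end{proof}

\section{The value function and the optimal policy}

For $\e>0$, let $(a_\e,b_\e)$ be any maximizer of $Q(W_\e;\cdot,\cdot)$ on the compact set
\[
\mathcal D=\{(a,b):a\ge0,\ a+K/k\le b\le L\}.
\]
Other pairs in $[0,L]$ give negative values of $Q$. For $\e=0$, the barriers are given by \eqref{bar0}. In both cases, let $\alpha_\e=(\q_\e(\cdot);a_\e,b_\e)$.

\begin{theorem}\label{t:main}
Let $n\ge1$ and assume \eqref{ass}. There is $\e_0>0$ such that, for every $\e\in[0,\e_0]$, the strategy $\alpha_\e$ is optimal among all admissible strategies in model $\e$, and
\[
V_\e(x)=\frac{k(b_\e-a_\e)-K}{W_\e(b_\e)-W_\e(a_\e)}\,W_\e(x\wedge b_\e)+k(x-b_\e)^+,\qquad x\ge0 .
\]
\begin{itemize}
\item[(i)] In the diffusion model, $W_0$ is given by \eqref{rho} and \eqref{W0}. At a surplus $x<x_0$, the strategy buys excess-of-loss reinsurance with retentions solving \eqref{sys} for $\gamma=\Gamma(\rho(x))$. At $x\ge x_0$, it buys no reinsurance.
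\item[(ii)] In the Cram\'er--Lundberg model, $W_\e$ and $\q_\e$ are given by Lemma \ref{l:We}, and $(a_\e,b_\e)\to(a_0,b_0)$ as $\e\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
For $\e=0$, combine Lemmas \ref{l:static} and \ref{l:W0} with Theorems \ref{t:ver} and \ref{t:diff}.

By Lemma \ref{l:sand}, $Q(W_\e;\cdot,\cdot)\to Q(W_0;\cdot,\cdot)$ uniformly on $\mathcal D$. The limit has a unique maximizer. Hence $(a_\e,b_\e)\to(a_0,b_0)$ and $c_\e^*:=Q(W_\e;a_\e,b_\e)\to c^*$.

Fix $a_0<x_1<x_2<b_0$ and $r=(x_2-x_1)/n$. For small $\e$ we have $x_2<b_\e<L$. Since $c^*W_0'<k$ on $[x_1,x_2]$, Lemma \ref{l:grad} gives $c_\e^*W_\e'<k$ on this interval for small $\e$. Finally,
\[
\e^{-2}P(\e Z_l>r)\le r^{-2}E[Z_l^2;Z_l>r/\e]\to0,
\]
so \eqref{tail} holds for small $\e$. Theorems \ref{t:crit} and \ref{t:ver} complete the proof.
\end{proof}

\begin{remark}
The case $n=2$, $\e=0$ contains Theorem 6.1 of Chen et al.\ (2020). We do not claim that a two-barrier rule is optimal at every scale, and we have not computed $\e_0$. For a given $\e$, including $\e=1$, Theorem \ref{t:crit} is a sufficient condition that can be tested once $W_\e$ has been computed.
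\end{remark}

We next estimate the error of the diffusion approximation. Let
\[
\psi(x)=V_0'(x\wedge b_0)-\frac{k-V_0'(a_0)}{V_0(b_0)-V_0(a_0)}\,V_0(x\wedge b_0).
\]
If $a_0>0$, then $V_0'(a_0)=k$ and $\psi=V_0'$. If $a_0=0$, then $V_0'(0)\le k$, so $\psi/V_0'$ is nonincreasing on $[0,b_0]$ by Lemma \ref{l:W0}, and $\psi(b_0)=V_0'(0)>0$. In both cases $\psi$ lies between two positive constants.

\begin{theorem}\label{t:rate}
Assume \eqref{ass}, fix $0<\zeta<1$, and define $s^\pm$ by \eqref{spm}. For all small $\e$ and all $x\ge0$,
\begin{gather}
s^-\psi(x)-C\omega(\e)\le V_\e(x)-V_0(x)\le s^+\psi(x)+C\omega(\e),\label{rate}\\
|J_\e(x;\alpha_0)-V_0(x)|\le C\omega(\e).\label{plug}
\end{gather}
Consequently, the loss $V_\e(x)-J_\e(x;\alpha_0)$ from using the diffusion strategy satisfies the bounds in \eqref{rate} as well, and it tends to zero uniformly in $x$.
\end{theorem}

\begin{proof}
For $(a,b)\in\mathcal D$, rewrite \eqref{cand} as
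\[
v(x;w,a,b)=[k(b-a)-K]\,\frac{w(x\wedge b)/w(b)}{1-w(a)/w(b)}+k(x-b)^+ .
\]
This is nondecreasing in both ratios. For $w=W_\e$ and $w=W_0(\cdot+s^\pm)$, the denominator is bounded away from zero when $\e$ is small. So Lemma \ref{l:sand} gives
\[
v(x;W_0(\cdot+s^-),a,b)-C\omega\le v(x;W_\e,a,b)\le v(x;W_0(\cdot+s^+),a,b)+C\omega .
\]
Differentiating \eqref{cand} shows that $\partial_sv(x;W_0(\cdot+s),a,b)\to\psi(x)$, uniformly in $x$, as $(a,b,s)\to(a_0,b_0,0)$. By Theorems \ref{t:ver}(i) and \ref{t:main},
\[
v(x;W_\e,a_0,b_0)-v(x;W_0,a_0,b_0)\le V_\e(x)-V_0(x)\le v(x;W_\e,a_\e,b_\e)-v(x;W_0,a_\e,b_\e).
\]
These facts prove \eqref{rate} with $\psi+o(1)$ in place of $\psi$. To remove the $o(1)$, apply this result with $\zeta/2$, and use that $M(\cdot)$ is nonincreasing and $\inf\psi>0$.

For \eqref{plug} it suffices to take $x\le b_0$. Apply \eqref{ret} with $f=c^*\widetilde W$. The integral term is $O(\omega)$ by \eqref{cons}. The premium rate is positive, so ruin can only be caused by an event. If the surplus just before that event is at most $x_0/2$, then $|f(X_{\tau+})|\le C\e$ by \eqref{H}. By the compensation formula, ruin from higher levels contributes at most
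\[
C\delta^{-1}\Lambda E[1+(\e S)^2;\e S>x_0/2].
\]
Both contributions are $O(\omega)$ by \eqref{om}.
\end{proof}

\section{Numerical examples}

\begin{example}\label{ex1}
In the two-class solution of Chen et al.\ (2020), both retentions are nondecreasing in the surplus. This can fail for three classes. Take three sources of rate $1$ that hit the sets of classes $\{1,2\}$, $\{2,3\}$ and $\{2\}$. Let all claims equal $1$, and let
\[
\theta=(0.5,0.2,0.1),\qquad\eta=(0.45,0.18,0.08).
\]
Then $c_1=c_3=c_{12}=c_{23}=1$, $c_2=3$, $c_{13}=0$ and $\kappa=0.13$. With $t=1/(10\gamma)$ and $g_l=u_l\wedge1$, the system \eqref{sys} becomes
\[
u_1=(5t-g_2)^+,\qquad u_2=\big(2t-(g_1+g_3)/3\big)^+,\qquad u_3=(t-g_2)^+ .
\]
Its solution is unique because $\det(c_{lj})=1$. Substitution verifies the following retained amounts.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|c|c|}\hline
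$t$&$(0,\frac15]$&$[\frac15,\frac13]$&$[\frac13,\frac23]$&$[\frac23,1]$&$[1,2]$&$[2,\infty)$\\\hline
$g_1$&$5t$&$1$&$1$&$1$&$1$&$1$\\
$g_2$&$0$&$(5t-1)/2$&$2t-\frac13$&$1$&$1$&$1$\\
$g_3$&$t$&$(1-3t)/2$&$0$&$0$&$t-1$&$1$\\\hline
\end{tabular}
\end{center}
For $t\le1/5$ we have $h=1.3t-0.13$. So $t$ increases from $0.1$ to $\infty$ as the surplus goes from $0$ to $x_0$. The amount retained in class $3$ rises from $0.1$ to $0.2$, falls to $0$, stays there on an interval, and then rises to $1$. It falls because the insurer starts to retain class $2$, which is more expensive to reinsure and shares a source with class $3$.
\end{example}

\begin{example}
We apply Theorem \ref{t:rate}, letting first $\e\to0$ and then $\zeta\to0$. Each statement below holds uniformly in $x$, and also holds for the loss $V_\e(x)-J_\e(x;\alpha_0)$.

If the claims have finite third moments, then $\omega=O(\e)$. In this case $V_\e-V_0=O(\e)$ if and only if all claim sizes are bounded, since only then does $M(t)$ stay bounded as $t\to0$.

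For exponential claims, $\pi(M)=\sum_lc_l\mu_le^{-M/\mu_l}$, and therefore
\[
V_\e(x)-V_0(x)\sim\psi(x)\,\big(\max_l\mu_l\big)\,\e\log(1/\e).
\]

Finally, suppose that $\sum_lc_lP(Z_l>z)\sim Dz^{-\nu}$ with $D>0$ and $\nu>2$, as for Pareto claims. Then $\pi(M)\sim DM^{1-\nu}/(\nu-1)$ and $\omega=O(\e^{\min(1,\nu-2)}\log(1/\e))$. Hence
\[
V_\e(x)-V_0(x)\sim\psi(x)\Big(\frac{D}{(\nu-1)\kappa}\Big)^{1/(\nu-1)}\e^{(\nu-2)/(\nu-1)} .
\]
\end{example}

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{5pt}

Asmussen, S., H{\o}jgaard, B. and Taksar, M. (2000). Optimal risk control and dividend distribution policies. Example of excess-of loss reinsurance for an insurance corporation. Finance and Stochastics 4, 299--324.

Azcue, P., Liang, X., Muler, N. and Young, V.R. (2022). Optimal reinsurance to minimize the probability of drawdown under the mean-variance premium principle: asymptotic analysis. arXiv:2201.00481.

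Azcue, P. and Muler, N. (2005). Optimal reinsurance and dividend distribution policies in the Cram\'er--Lundberg model. Mathematical Finance 15, 261--308.

Bai, L., Cai, J. and Zhou, M. (2013). Optimal reinsurance policies for an insurer with a bivariate reserve risk process in a dynamic setting. Insurance: Mathematics and Economics 53, 664--670.

Bai, L. and Guo, J. (2010). Optimal dividend payments in the classical risk model when payments are subject to both transaction costs and taxes. Scandinavian Actuarial Journal 2010, 36--55.

Bai, L., Guo, J. and Zhang, H. (2010). Optimal excess-of-loss reinsurance and dividend payments with both transaction costs and taxes. Quantitative Finance 10, 1163--1172.

B\"auerle, N. (2004). Approximation of optimal reinsurance and dividend payout policies. Mathematical Finance 14, 99--113.

Bertsekas, D.P. and Shreve, S.E. (1978). Stochastic Optimal Control: The Discrete Time Case. Academic Press, New York.

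Cadenillas, A., Choulli, T., Taksar, M. and Zhang, L. (2006). Classical and impulse stochastic control for the optimization of the dividend and risk policies of an insurance firm. Mathematical Finance 16, 181--202.

Cai, J. and Wei, W. (2012). Optimal reinsurance with positively dependent risks. Insurance: Mathematics and Economics 50, 57--63.

Chen, M. and Yuen, K.C. (2016). Optimal dividend and reinsurance in the presence of two reinsurers. Journal of Applied Probability 53, 554--571.

Chen, M., Yuen, K.C. and Wang, W. (2020). Optimal reinsurance and dividends with transaction costs and taxes under thinning structure. arXiv:2007.00233.

Cohen, A. and Young, V.R. (2020). Optimal dividend problem: asymptotic analysis. arXiv:2007.10834.

Gajek, L. and Zagrodny, D. (2004). Reinsurance arrangements maximizing insurer's survival probability. Journal of Risk and Insurance 71, 421--435.

Hipp, C. and Vogt, M. (2003). Optimal dynamic XL reinsurance. ASTIN Bulletin 33, 193--207.

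Hunting, M. and Paulsen, J. (2013). Optimal dividend policies with transaction costs for a class of jump-diffusion processes. Finance and Stochastics 17, 73--106.

Jeanblanc-Picqu\'e, M. and Shiryaev, A.N. (1995). Optimization of the flow of dividends. Russian Mathematical Surveys 50, 257--277.

Liang, X., Liang, Z. and Young, V.R. (2020). Optimal reinsurance under the mean-variance premium principle to minimize the probability of ruin. arXiv:2007.02547.

Loeffen, R. (2009). An optimal dividends problem with transaction costs for spectrally negative L\'evy processes. Insurance: Mathematics and Economics 45, 41--48.

Masoumifard, K. and Zokaei, M. (2020). Stochastic optimization of the dividend strategy with reinsurance in correlated multiple insurance lines of business. arXiv:2002.03295.

Nakao, S. (1972). On the pathwise uniqueness of solutions of one-dimensional stochastic differential equations. Osaka Journal of Mathematics 9, 513--518.

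Schmidli, H. (2001). Optimal proportional reinsurance policies in a dynamic setting. Scandinavian Actuarial Journal 2001, 55--68.

Wang, G. and Yuen, K.C. (2005). On a correlated aggregate claims model with thinning-dependence structure. Insurance: Mathematics and Economics 36, 456--468.

Wang, W., Xu, Z.Q. and Yan, K. (2026). Optimal reinsurance-dividend strategy with fixed transaction costs in a regime-switching Brownian risk model: a viscosity solution to the impulse control problem. arXiv:2609.32686.

Wei, J., Yang, H. and Wang, R. (2010). Classical and impulse control for the optimization of dividend and proportional reinsurance policies with regime switching. Journal of Optimization Theory and Applications 147, 358--377.

\endgroup
\end{document}
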